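# Alignment When Every Rater Is Strategic: Quadratic Voting Implements the von Neumann Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

The von Neumann winner, or maximal lottery, is a leading target for aligning AI systems with diverse preferences. With KL regularization, one of $n$ raters gains only $O(1/n)$ by misreporting. This does not say which policy is produced when all raters act in their own interest. We show that it can be almost the worst possible. Even with unanimous raters and a nearly perfect reference policy, the KL-regularized rule has a strict equilibrium that mostly outputs everyone's last choice. On a Condorcet cycle, all of its equilibria stay away from the von Neumann winner.

We then show that the von Neumann winner can nevertheless be implemented, to any accuracy and without payments. Each rater submits a reward function with second moment at most one. The mechanism reweights the reference policy by the square of the shifted average reward, with a small amount of exploration. Under pairwise preferences over policies, every pure Nash equilibrium approximates a von Neumann winner of the *true* preferences, for any number of raters. With $\mathrm{poly}(1/\delta)$ raters, strict equilibria exist, and every mixed or Bayes–Nash equilibrium with independent types has error at most $\delta$. This bound does not depend on the number of alternatives, and the mechanism uses no prior.

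## 1 Introduction

A policy is a *von Neumann winner* if a random rater is at least as likely to prefer its output to that of any competitor as the reverse (Kreweras, 1965; Fishburn, 1984; Dudík et al., 2015). The concept has strong axiomatic support (Brandl et al., 2016), and its KL-regularized form is the objective of Nash learning from human feedback (Munos et al., 2024).

These arguments concern true preferences, whereas a training pipeline sees reports. The paper that prompted this work (Anonymous) addresses the difference through stability. With KL regularization of strength $\tau$, any $k$ of $n$ raters can move the policy, and hence gain, only $O(k/(\tau n))$.

That bound applies equally to the effect of an honest report. A rater may therefore strictly prefer to spend her small influence on a lie, and when all raters do so the bound is vacuous. Nor can one simply demand exact strategy-proofness, which is incompatible with always selecting a Condorcet winner (Brandt et al., 2023). We study the outcome directly:

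*Is there an alignment rule that produces the von Neumann winner of the true preferences when every rater is strategic?*

### 1.1 Our Approach

**Alignment as a game among raters.** We keep the preference model of Anonymous. Raters rank the alternatives, and compare two policies by which is more likely to produce the better output. We treat the submission of feedback as a game and ask for a guarantee in all of its equilibria.

**Equal influence from ranks.** Suppose each rater may push the policy with a force of length at most one. In equilibrium she pushes along her preference gradient. The outcome therefore weights each rater by the inverse length of that gradient, whereas the von Neumann winner requires equal weights.

We let the forces act on the *square root* of the policy. The length of a rater's gradient is then proportional to the standard deviation of her quantile rank of a sampled output. This is the same for every ranking, so self-interested raters receive equal weights.

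**The role of regularization.** A pull toward the reference policy balances the raters' forces, and appears in equilibrium as a Hellinger regularizer. Two small exploration terms keep every rater pivotal and remove degenerate equilibria.

### 1.2 Our Results

Our main result, Theorem 6.4, gives a continuous, anonymous, closed-form mechanism whose equilibria all approximate the von Neumann winner. It covers pure equilibria for every $n$. For $n$ polynomial in the inverse accuracy, it covers mixed and Bayes–Nash equilibria and guarantees that a strict equilibrium exists. The number of alternatives, which is enormous for a language model, appears in none of the bounds. The theorem also applies at any fixed regularization strength $\tau\le1$, where the target is a Hellinger-regularized von Neumann winner.

The KL-regularized rule has no such guarantee. At $\tau=0.1$, it has a strict equilibrium in which the unanimous favorite falls from probability above $0.99$ under the reference to $0.05$, while the unanimous last choice rises to $0.75$ (Theorem 5.2). Choosing the best equilibrium does not recover the von Neumann winner either (Theorem 5.3).

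## 2 Related Work

Halpern et al. (2026) survey alignment as social choice. Approximate truthfulness through low sensitivity goes back to McSherry & Talwar (2007) and, in voting, to Birrell & Pass (2011). Nissim et al. (2012) observed that it can coexist with poor strategic outcomes, and used a low-probability auxiliary mechanism to restore incentives. Our exploration terms have a related purpose. Holliday et al. (2026) determine when the KL-regularized rule is monotone, and Theorem 5.2 turns its non-monotonicity into a self-sustaining outcome. Kleine Buening et al. (2025) and Hao & Duan (2026) design mechanisms for strategic feedback without payments. Their targets are reward-based welfare and an average of scalar preferences, respectively.

Quadratic influence budgets are due to Hylland & Zeckhauser (1979). The fact that they elicit normalized gradients also underlies the mechanism of Benjamin et al. (2013), and we use that idea. Quadratic voting with money targets utilitarian welfare (Lalley & Weyl, 2018; Eguia et al., 2019), and MacAskill et al. (2020) advocate normalizing utilities by variance. The square-root embedding of distributions and the variance formula for tied ranks are classical in statistics. To our knowledge, it is new that these ingredients yield maximal lotteries, as is the resulting guarantee for all equilibria.

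General theorems implement very broad classes of rules approximately (Matsushima, 1988; Abreu & Sen, 1991; Abreu & Matsushima, 1992). These constructions have agents report on the entire preference profile, and use integer games or individually targeted penalties. Bayesian versions are built for a given type space and prior (Serrano & Vohra, 2005). Our mechanism sees only an average of score vectors, and one mechanism serves all independent priors. Maximal lotteries also arise from two-party competition (Laffond et al., 1993) and from an urn process (Brandl & Brandt, 2024). In both, voters make their pairwise comparisons sincerely.

## 3 The model of alignment with strategic raters

Let $\mathcal A$ be a finite set of at least two alternatives. A *policy* is a distribution on $\mathcal A$, and the reference policy $\mu$ has full support. Operations on vectors in $\mathbb R^{\mathcal A}$ are coordinatewise, and $p\cdot u=\sum_ap(a)u(a)$. Norms, inner products and gradients without a subscript refer to $L^2(\mu)$, so $\|f\|^2=\mathbb E_\mu f^2$.

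For a strict ranking $\rho$, let $M_\rho$ be the skew-symmetric matrix with $M_\rho(a,b)=1$ when $a\succ_\rho b$. A rater with this ranking prefers $p$ to $\pi$ when
$$\mathcal P_\rho(p,\pi)=p\cdot M_\rho\pi>0.$$
For a distribution $\lambda$ over rankings, $M_\lambda$ and $\mathcal P_\lambda$ denote the corresponding averages.

An *environment* has $n$ raters. Each privately draws a type $\theta$ from her own finitely supported distribution, independently of the others. Each type belongs to one rater and has a ranking $\rho(\theta)$. We write $\lambda$ for the law of the true ranking of a uniformly random rater. Under *complete information* each rater has one type, and $\lambda$ is the actual preference profile.

A *mechanism* is a compact set of ballots together with a continuous map from $n$ ballots to a policy. A *strategy* assigns a distribution over ballots to each type, and raters randomize independently. We write $\Pi$ for the resulting random policy.

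## 4 Criteria for alignment in equilibrium

Fix a strategy profile. Let $\pi_{\theta,r}$ be the expected policy when type $\theta$ casts ballot $r$, and let $\pi_\theta$ be its average over her strategy. Her gain from casting $r$ is
$$J_\theta(r)=\mathcal P_{\rho(\theta)}(\pi_{\theta,r},\pi_\theta)=u_\theta\cdot\pi_{\theta,r},\qquad u_\theta=M_{\rho(\theta)}\pi_\theta.$$
This is the notion of gain used by Anonymous to define strategy-proofness.

**Definition 4.1 (Equilibrium).** A strategy profile is an *equilibrium* if $J_\theta(r)\le0$ for all $\theta$ and $r$. It is *strict* if it is pure and every change of ballot has negative gain.

By skew-symmetry, $J_\theta$ averages to zero under the strategy of $\theta$. In equilibrium, every ballot in the support of that strategy therefore maximizes $J_\theta$.

Define
$$B(p)=\sum_a\sqrt{p(a)\mu(a)},\qquad H(p)=2-2B(p),\qquad \sigma(p)^2=\frac{1-\sum_ap(a)^3}{3}.$$
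Thus $H(p)=\sum_a(\sqrt{p(a)}-\sqrt{\mu(a)})^2$ is the squared Hellinger distance to the reference.

**Definition 4.2 (Gaps).** The *gap* and the *regularized gap* of $\pi$ are
$$\operatorname{gap}_\lambda(\pi)=\max_p\mathcal P_\lambda(p,\pi),\qquad
\operatorname{gap}^\tau_\lambda(\pi)=\max_p\Big\{\mathcal P_\lambda(p,\pi)-\tau\sigma(\pi)\big(H(p)-H(\pi)\big)\Big\}.$$

The first vanishes exactly at von Neumann winners. The second vanishes when $\pi$ is a Hellinger-regularized von Neumann winner with weight $\tau\sigma(\pi)$. For policies without heavy atoms this weight is close to $\tau/\sqrt3$.

Both $\sigma$ and $B$ change by at most $\|p-p'\|_1^{1/2}$ between $p$ and $p'$. Hence, for $\tau\le1$, both gaps change by $O(\|p-p'\|_1^{1/2})$.

## 5 The KL-regularized von Neumann winner rule

Here ballots are rankings, and $M$ is the average of their matrices. The output $F_\tau(M)$ is the unique policy satisfying
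$$\pi\propto\mu\exp(M\pi/\tau).\tag{1}$$
This is the optimality condition of the KL-regularized game. Existence and uniqueness are proved by Munos et al. (2024). The proofs for this section are in Appendix A.1.

For $\pi=F_\tau(M)$, give $T_\pi=\{z:\pi\cdot z=0\}$ the inner product $\langle z,z'\rangle_\pi=\pi\cdot(zz')$. Let $Nz$ be the orthogonal projection of $M(\pi z)$ onto $T_\pi$. Then $N$ is skew-adjoint on $T_\pi$, so we may define
$$z_\rho=(\tau I+N)^{-1}M_\rho\pi.$$
A ranking *sorts* $z$ if $z$ is nonincreasing from its first alternative to its last. In a large population, a rater with ranking $\rho$ wants to sort $z_\rho$.

**Lemma 5.1.** *Fix $\tau$ and $\mu$. Consider complete-information strategy profiles with $n\to\infty$ whose expected reported matrices converge to $M$. Uniformly over raters with true ranking $\rho$,*
$$n\big(J(\rho'')-J(\rho')\big)\to\langle z_\rho,(M_{\rho''}-M_{\rho'})\pi\rangle_\pi.$$
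*Moreover, $\rho'$ maximizes $\langle z_\rho,M_{\rho'}\pi\rangle_\pi$ if and only if it sorts $z_\rho$.*

**Theorem 5.2 (The unanimous last choice can win).** *Let $0<\tau<1/8$, and let every rater have ranking $a\succ b\succ c$. There is a reference policy with $\mu(a)\ge1-15\tau^{-1}e^{-1/\tau}$ such that, for all large $n$, the rule $F_\tau$ has a strict equilibrium with*
$$\pi(a)=\tau/2,\qquad\pi(b)=2\tau,\qquad\pi(c)=1-5\tau/2.$$

The next result shows that the difficulty goes beyond coordination.

**Theorem 5.3 (No equilibrium is accurate).** *Let $\mu$ be uniform on $\{a,b,c\}$. Let the true rankings be $abc$, $bca$ and $cab$ in proportions $4:5:3$, with complete information. There are $\delta_0,\tau_0>0$ such that, for each $\tau<\tau_0$ and all large multiples $n$ of $12$, every pure or mixed equilibrium of $F_\tau$ has $\operatorname{gap}_\lambda(\mathbb E\Pi)\ge\delta_0$.*

## 6 The quadratic rule

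A ballot is now a reward function in $\mathcal R=\{r:\|r\|\le1\}$. The mechanism uses only
$$x=\frac1n\sum_hr_h\in\mathcal R,\qquad t=\max(\tau+x,0).$$
We will repeatedly use the following fact. If a differentiable function is maximized over $\mathcal R$ at a point where its gradient is nonzero, then that point equals the normalized gradient.

### 6.1 Why squares give equal influence

The following identity is the classical variance of midranks.

**Lemma 6.1.** *For every ranking $\rho$ and policy $p$, the vector $M_\rho p$ has mean zero and variance $\sigma(p)^2$ under $p$. Also, $\sigma(p)^2\ge(1-\max p)/3$.*

*Proof.* Partition $[-1,1]$ into intervals of lengths $2p(a)$, ordered from worst to best. The midpoint of the interval of $a$ is $(M_\rho p)(a)$. A uniform point of $[-1,1]$ has mean zero and variance $1/3$. Conditional on the interval of $a$, its variance is $p(a)^2/3$. The law of total variance gives the identity, and $\sum p(a)^3\le\max p$ gives the bound. □

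Consider first the unsmoothed rule $Q_0(x)=\mu t^2/\|t\|^2$, with $Q_0(x)=\mu$ if $t=0$. It is discontinuous, but the definition of a pure equilibrium still applies.

**Proposition 6.2.** *Under complete information, take a pure equilibrium of $Q_0$ in which $t$ is positive on at least two alternatives. Its policy $\pi$ has full support and satisfies*
$$M_\lambda\pi=\tau\sigma(\pi)\big(B(\pi)-\sqrt{\mu/\pi}\big).\tag{2}$$
*In particular, $\operatorname{gap}^\tau_\lambda(\pi)=0$ and $\operatorname{gap}_\lambda(\pi)\le\tau/\sqrt3$.*

*Proof.* Let $u_h=M_{\rho(h)}\pi$. Since $\pi\cdot u_h=0$, the gradient of $u_h\cdot Q_0$ at $x$ is $2tu_h/\|t\|^2$. Lemma 6.1 gives $\|tu_h\|=\|t\|\sigma(\pi)>0$ for every $h$. Therefore
$$r_h=\frac{tu_h}{\|t\|\sigma(\pi)},\qquad x=\frac{t\,M_\lambda\pi}{\|t\|\sigma(\pi)}.$$
If $t(a)=0$ then $x(a)=0$, contradicting the definition of $t$. So $x=t-\tau$.

Next, $\pi\cdot M_\lambda\pi=0$ gives $\mathbb E_\mu[tx]=0$, that is, $\|t\|=\tau B(\pi)$. Solving for $M_\lambda\pi$ yields (2). This is the first-order condition for $\pi$ to maximize the concave function $p\mapsto p\cdot M_\lambda\pi+2\tau\sigma(\pi)B(p)$. □

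The rule $Q_0$ has two defects. Raters can coordinate on a bad point mass at which nobody is pivotal. Also, $\|t\|$ can be arbitrarily small, giving one rater large influence. A repair must preserve equal influence even near point masses, where $\sigma$ vanishes and a small perturbation can dominate the incentives.

### 6.2 The mechanism and the main theorem

**Definition 6.3 (Quadratic rule).** Given $\tau,\epsilon>0$, set
$$\gamma=\epsilon^2,\qquad\eta=\epsilon^{11},\qquad\ell(s)=\frac\gamma2\Big(1+\frac{s}{1+|s|}\Big).$$
Let
$$Z=\|t\|^2+\eta^2,\qquad q=\frac{\mu\,(t^2+\eta^2)}Z,\qquad L=\mathbb E_\mu\ell(x).$$
The output is
$$Q(x)=\mu\,\ell(x)+(1-L)\,q.$$

To sample from $Q(x)$, draw $a\sim\mu$ and keep it with probability $\ell(x(a))\le\epsilon^2$. Otherwise draw from $q$.

**Theorem 6.4 (Implementation of the von Neumann winner).** *There are absolute constants $\epsilon_0,C>0$ with the following property. For any $\mathcal A$ and $\mu$, let $0<\tau\le1$ and $0<\epsilon\le\min\{\epsilon_0,\tau,1-\max\mu\}$. Consider the quadratic rule and the bounds*
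$$\mathbb E\operatorname{gap}^\tau_\lambda(\Pi)\le C\epsilon,\qquad\mathbb E\operatorname{gap}_\lambda(\Pi)\le\frac\tau{\sqrt3}+C\epsilon.\tag{3}$$

1. *For every $n\ge1$, every pure equilibrium under complete information satisfies (3). Its ballots determine every rater's true ranking.*
2. *If $n\ge\epsilon^{-C}$, every equilibrium of every environment satisfies (3).*
3. *If $n\ge\epsilon^{-C}$, every environment has a strict equilibrium.*

In particular, suppose $\max\mu\le1-\delta$ and take $\tau=\epsilon$ to be a small constant multiple of $\delta$. Then $\mathrm{poly}(1/\delta)$ raters suffice for every equilibrium to have expected gap at most $\delta$.

In the rest of this section and in Appendix A.2, implied constants are absolute and $\epsilon_0$ is sufficiently small.

### 6.3 Every rater is pivotal, with nearly equal influence

The map $Q$ is continuously differentiable. For fixed $u$, the gradient of $u\cdot Q$ is
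$$g(x,u)=w\,(u-q\cdot u),\qquad w=\ell'(x)+\frac{2(1-L)t}Z,\qquad\ell'(s)=\frac{\gamma}{2(1+|s|)^2}.\tag{4}$$
Fix $x\in\mathcal R$, let $\pi=Q(x)$, and put
$$v_\rho=M_\rho\pi-q\cdot M_\rho\pi,\qquad D_\rho=\|wv_\rho\|.$$
Thus $D_\rho$ is the length of the gradient of a rater with ranking $\rho$. The definitions give $w>0$ and
$$\eta^2\le Z\le5,\qquad\frac tZ\le w\le\gamma+\frac{2t}Z,\qquad\|w\|\le\frac3{\sqrt Z},\qquad\|\pi-q\|_1\le2\gamma.\tag{5}$$
Since $q\cdot M_\rho q=0$, we also have
$$\|v_\rho\|_\infty\le2,\qquad\|v_\rho-M_\rho\pi\|_\infty\le2\gamma,\qquad\|v_\rho-M_\rho q\|_\infty\le4\gamma.\tag{6}$$

**Lemma 6.5 (Pivotality).** *For all $x\in\mathcal R$, rankings $\rho$ and alternatives $a$, we have $D_\rho=\Omega(\epsilon^6)$ and $\|w1_{\mathcal A\setminus\{a\}}\|=\Omega(\epsilon^{7/2})$.*

*Proof.* Let $S=\{|x|\le\sqrt{2/\epsilon}\}$. Markov's inequality gives $\mu(S)\ge1-\epsilon/2$, so $\mu(S\setminus\{a\})\ge\epsilon/2$ for every $a$. On $S$,
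$$\ell(x)\ge\epsilon^{5/2}/4,\qquad w\ge\ell'(x)\ge\epsilon^3/8.$$
This proves the second bound.

Let $\nu=\mu(\cdot\mid S)$. Then $\pi\ge(\epsilon^{5/2}/8)\nu$ and $\sigma(\nu)^2\ge\epsilon/6$. For $a\succ_\rho b$ and any policy $p$,
$$(M_\rho p)(a)-(M_\rho p)(b)=p(a)+p(b)+2\sum_{a\succ_\rho c\succ_\rho b}p(c).\tag{7}$$
So each pairwise difference of $v_\rho$ is, in absolute value, at least $\epsilon^{5/2}/8$ times the corresponding difference of $M_\rho\nu$. By Lemma 6.1, $\operatorname{Var}_\nu(v_\rho)=\Omega(\epsilon^6)$. Finally,
$$D_\rho^2\ge(\epsilon^3/8)^2\mu(S)\operatorname{Var}_\nu(v_\rho)=\Omega(\epsilon^{12}).\qquad\square$$

**Lemma 6.6 (Equal influence).** *If $Z\ge\epsilon\eta/20$, then for all rankings $\rho,\rho'$,*
$$\tfrac12\sqrt Z\,D_\rho=\sigma(q)+O(\epsilon^2),\qquad D_\rho/D_{\rho'}=1+O(\epsilon).$$

*Proof.* The hypothesis gives $\eta^2/Z=O(\epsilon^{10})$ and $\eta^2/Z^{3/2}=O(\epsilon^4)$. By (4), $\|\frac12\sqrt Z\,w-t/\sqrt Z\|=O(\gamma)$. With (6), this gives
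$$\tfrac12\sqrt Z\,D_\rho=\|t\,M_\rho q\|/\sqrt Z+O(\gamma).$$
By Lemma 6.1,
$$\|t\,M_\rho q\|^2/Z=\sigma(q)^2-\eta^2\|M_\rho q\|^2/Z=\sigma(q)^2-O(\epsilon^{10}).$$
The first claim follows.

Let $\beta=1-\max q$. If $\beta\ge\epsilon$, then $\sigma(q)\ge\sqrt{\epsilon/3}$, and the first claim implies the second.

Suppose instead that $\beta<\epsilon$. Let $a^*$ maximize $q$, and put
$$\mathcal A'=\mathcal A\setminus\{a^*\},\qquad W=\|w1_{\mathcal A'}\|,\qquad\beta'=\|t1_{\mathcal A'}\|^2/Z.$$
For $b\in\mathcal A'$ we have $1-2\beta\le|(M_\rho q)(b)|\le1$. By (6), $\|wv_\rho1_{\mathcal A'}\|=(1+O(\epsilon))W$.

It remains to bound the contribution of $a^*$. The definition of $v_\rho$ gives $|v_\rho(a^*)|\le2\beta$. Also, $\beta'\le\beta\le\beta'+\eta^2/Z$, and (5) gives $W\ge\sqrt{\beta'/Z}$. Therefore
$$\|wv_\rho1_{\{a^*\}}\|\le\frac{6\beta}{\sqrt Z}\le6\sqrt\epsilon\,W+\frac{6\eta^2}{Z^{3/2}}=O(\sqrt\epsilon\,W),$$
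where the last step uses $W=\Omega(\epsilon^{7/2})$. Thus $D_\rho^2=(1+O(\epsilon))W^2$, and $W$ does not depend on $\rho$. □

### 6.4 Balanced states are approximate von Neumann winners

Let $\bar v=\mathbb E_{\rho\sim\lambda}[v_\rho/D_\rho]$, so that the average normalized gradient is $w\bar v$. Call $x\in\mathcal R$ *balanced* if
$$\|x/w-\bar v\|_\infty\le\eta^2.\tag{8}$$
The condition is imposed on every coordinate because a competitor may use alternatives of arbitrarily small reference probability.

**Lemma 6.7.** *If $x$ is balanced, then $\pi=Q(x)$ satisfies $\operatorname{gap}^\tau_\lambda(\pi)=O(\epsilon)$ and $\operatorname{gap}_\lambda(\pi)\le\tau/\sqrt3+O(\epsilon)$.*

*Proof.* We have $q\cdot\bar v=0$. Averaging (8) under $q$ gives
$$|\mathbb E_\mu[\omega x]|\le\eta^2,\qquad\text{where }\omega=\frac{t^2+\eta^2}{Zw}.\tag{9}$$

*Step 1: $Z\ge\epsilon\eta/20$.* We may assume $Z\le\eta$. Then $Zw\le\eta+2t$, so $\omega\ge\eta/2$ everywhere. Where $x>0$, we have $t\ge\tau\ge\eta$ and $Zw\ge t\ge x$, so $\omega x\le2t^2$. Moreover,
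$$\mu(x>-\tau/2)\le4Z/\tau^2\le1/2.$$
Hence $-\eta^2\le\mathbb E_\mu[\omega x]\le2Z-\tau\eta/8$, which gives the claim. Lemma 6.6 now applies.

*Step 2: $\sqrt Z\le\tau B(q)+O(\epsilon)$.* Put $y=Zw/2>0$. By (4),
$$(1-\gamma)t\le y\le t+\gamma Z.\tag{10}$$
Split the expectation in (9) as
$$\mathbb E_\mu[\omega x]=\tfrac12\mathbb E_\mu[t^2x/y]+\frac{\eta^2}Z\mathbb E_\mu[x/w].$$
By (8) and Lemma 6.5, $\|x/w\|_\infty=O(\epsilon^{-6})$. The last term is therefore $O(\epsilon^4)$, and so is $\mathbb E_\mu[t^2x/y]$.

By (10), $|t^2/y-t|\le2\gamma(t+Z)$. Since $\|x\|\le1$, it follows that $\mathbb E_\mu[tx]=O(\epsilon^2)$. Now $tx=t^2-\tau t$ and $\mathbb E_\mu t\le\sqrt Z\,B(q)$. Thus
$$Z\le\tau B(q)\sqrt Z+O(\epsilon^2),$$
which proves the claim.

*Step 3: the gaps.* Fix any ranking $\rho_0$, and let $D=D_{\rho_0}$ and $s=\frac12\sqrt Z\,D$. Lemma 6.6, (5) and (6) give
$$s=\sigma(\pi)+O(\epsilon),\qquad\|D\bar v-M_\lambda\pi\|_\infty=O(\epsilon),\qquad D\eta^2\le6\eta.$$
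Use (8), the identity $D/w=s\sqrt Z/y$, the inequality $x\le t-\tau$, and (10). In every coordinate,
$$M_\lambda\pi\le\frac{s\sqrt Z\,x}y+O(\epsilon)\le s\sqrt Z-\frac{\tau s\sqrt Z}y+O(\epsilon).\tag{11}$$
Dropping the negative term and applying Step 2 gives $\operatorname{gap}_\lambda(\pi)\le\tau/\sqrt3+O(\epsilon)$.

For any policy $p$, the AM–GM inequality and (10) give
$$2B(p)\le p\cdot\frac{\sqrt Z}y+\frac{\mathbb E_\mu y}{\sqrt Z}\le p\cdot\frac{\sqrt Z}y+B(q)+O(\gamma).$$
Combining this with (11) and Step 2,
$$\mathcal P_\lambda(p,\pi)+2\tau sB(p)\le s\sqrt Z+\tau sB(q)+O(\epsilon)\le2\tau sB(q)+O(\epsilon).$$
Replacing $s$ by $\sigma(\pi)$ and $B(q)$ by $B(\pi)$ costs $O(\epsilon)$. This bounds the regularized gap. □

*Proof of Theorem 6.4, part 1.* In a pure equilibrium, a rater with ranking $\rho$ maximizes her gain over $\mathcal R$. Its gradient at her ballot is $wv_\rho/n$, which is nonzero by Lemma 6.5. Her ballot is therefore $r_h=wv_\rho/D_\rho$. Averaging gives $x=w\bar v$, so Lemma 6.7 applies.

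Finally, $w$ is determined by $x$, and $\pi$ has full support. By (7), sorting $r_h/w$ recovers $\rho$. □

Parts 2 and 3 are proved in Appendix A.2. The main step is to show that the expected average ballot of any equilibrium is balanced.

## 7 Discussion

Under the KL-regularized rule, a report changes both the policy and the opponent against which all other reports are scored. This feedback is the operator $N$ in Lemma 5.1, and it can reverse a rater's incentives. The quadratic rule solves no preference game itself. Each rater evaluates alternatives against the policy she expects, and equilibrium supplies the fixed point. A single averaged reward function then produces the von Neumann winner, even when majorities cycle.

The result has limits. Equal influence relies on strict rankings and on pairwise preferences over policies. For expected-utility raters, the proof of Proposition 6.2 instead aggregates utilities standardized under the output policy. The regularizer is Hellinger rather than KL, ballots are whole reward functions, and the exponent $C$ is large and unoptimized. The guarantee concerns exact equilibria with independent types, and does not cover coalitions or adversarial raters. Correlated types and the convergence of learning dynamics are natural next questions.

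## 8 Reproducibility Statement

The paper is theoretical. Sections 3 and 4 state the model, and every proof not given above is in Appendix A.

## References

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 1992.

D. Abreu and A. Sen. Virtual implementation in Nash equilibrium. *Econometrica*, 1991.

Anonymous. Provable guarantees from practical regularization for alignment with human preferences. Manuscript under double-blind review.

D. Benjamin, O. Heffetz, M. Kimball, and N. Szembrot. Aggregating local preferences to guide marginal policy adjustments. *American Economic Review*, 2013.

E. Birrell and R. Pass. Approximately strategy-proof voting. *IJCAI*, 2011.

F. Brandl and F. Brandt. A natural adaptive process for collective decision-making. *Theoretical Economics*, 2024. arXiv:2103.14351.

F. Brandl, F. Brandt, and H. G. Seedig. Consistent probabilistic social choice. *Econometrica*, 2016.

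F. Brandt, P. Lederer, and W. Suksompong. Incentives in social decision schemes with pairwise comparison preferences. *Games and Economic Behavior*, 2023. arXiv:2204.12436.

M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.

J. Eguia, N. Immorlica, K. Ligett, E. G. Weyl, and D. Xefteris. Quadratic voting with multiple alternatives. Working paper, 2019.

P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 1984.

D. Halpern, E. Micha, A. Procaccia, B. Schiffer, I. Shapira, and S. Zhang. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.

S. Hao and L. Duan. Aligning LLMs with strategic human feedback: truthful aggregation without monetary incentives. arXiv:2612.10364, 2026.

W. Holliday, A. Lesnikowski, and R.-R. Maura-Rivero. An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. arXiv:2611.39371, 2026.

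A. Hylland and R. Zeckhauser. A mechanism for selecting public goods when preferences must be elicited. Kennedy School discussion paper, Harvard University, 1979.

T. Kleine Buening, J. Gan, D. Mandal, and M. Kwiatkowska. Strategyproof reinforcement learning from human feedback. *NeurIPS*, 2025.

G. Kreweras. Aggregation of preference orderings. *Mathematics and Social Sciences I*, 1965.

G. Laffond, J.-F. Laslier, and M. Le Breton. The bipartisan set of a tournament game. *Games and Economic Behavior*, 1993.

S. Lalley and E. G. Weyl. Quadratic voting: how mechanism design can radicalize democracy. *AEA Papers and Proceedings*, 2018.

W. MacAskill, O. Cotton-Barratt, and T. Ord. Statistical normalization methods in interpersonal and intertheoretic comparisons. *Journal of Philosophy*, 2020.

H. Matsushima. A new approach to the implementation problem. *Journal of Economic Theory*, 1988.

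F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.

R. Serrano and R. Vohra. A characterization of virtual Bayesian implementation. *Games and Economic Behavior*, 2005.

## A Missing proofs

### A.1 Proofs for Section 5

*Proof of Lemma 5.1.* Equation (1) says that $\tau\log(\pi/\mu)-M\pi$ is a constant vector. Perturb $M$ in a skew-symmetric direction $\Delta$, and write the first-order change of $\pi$ as $\pi\xi$ with $\xi\in T_\pi$. Differentiating and projecting onto $T_\pi$ gives
$$(\tau I-N)\xi=\Delta\pi.$$
The operator is invertible, so $F_\tau$ is continuously differentiable by the implicit function theorem. For the fixed vector $u=M_\rho\pi$, the derivative of $u\cdot F_\tau$ in direction $\Delta$ is
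$$\langle u,\xi\rangle_\pi=\langle(\tau I+N)^{-1}u,\Delta\pi\rangle_\pi.$$

Changing one report from $\rho'$ to $\rho''$ adds $(M_{\rho''}-M_{\rho'})/n$ to the reported matrix. By independence, that matrix converges in probability to $M$, and hence $u_\theta\to u$. The limit follows by bounded convergence. The last assertion follows from
$$\langle z,M_{\rho'}\pi\rangle_\pi=\sum_{a\succ_{\rho'}b}\pi(a)\pi(b)\big(z(a)-z(b)\big).\qquad\square$$

*Proof of Theorem 5.2.* Let everyone report $b\succ c\succ a$. Put $\alpha=\tau/2$, $p=2\tau$ and $\pi=(\alpha,p,1-\alpha-p)$. Then $M\pi=(\alpha-1,\,1-p,\,\alpha-p)$.

Choose $\mu\propto\pi\exp(-M\pi/\tau)$, so that (1) holds. The unnormalized weight of $a$ is $(\tau/2)e^{1/\tau-1/2}$, and the other two weights sum to at most $e^{3/2}$. This gives the stated bound on $\mu(a)$.

Let $z=z_{abc}$, $X=z(b)-z(c)$ and $Y=z(c)-z(a)$. The vector $\tau z+M(\pi z)-M_{abc}\pi$ is constant. Subtract its $c$ coordinate from the other two, and use $\pi\cdot z=0$:
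$$(\tau+\alpha p)X+\alpha(1-\alpha)Y=1-\alpha,$$
$$p(1-p)X-(\tau-\alpha p)Y=1+p.$$
With $d=\tau^2+\alpha p(1-\alpha-p)>0$, the solution is
$$X=\frac{(1-\alpha)(\tau+\alpha)}d,\qquad Y=\frac{p(1-p-2\alpha)-\tau(1+p)}d=\frac{\tau(1-8\tau)}d.$$
Both are positive, so $bca$ is the only ranking that sorts $z$. By Lemma 5.1, every other report has negative gain for large $n$. □

*Proof of Theorem 5.3.* The true margins are $M_\lambda(a,b)=1/6$, $M_\lambda(b,c)=1/2$ and $M_\lambda(c,a)=1/3$. The unique von Neumann winner is $\pi^*=(1/2,1/3,1/6)$.

*Passing to a limit.* Suppose the theorem fails. Then there are $\tau_k\to0$ such that, for each $k$, equilibria with gap at most $1/k$ exist for arbitrarily large $n$. For fixed $k$, pass to a subsequence on which the expected share of raters with ranking $\rho$ who report $\rho'$ converges to $f_k(\rho,\rho')$. Let $M_k$ be the limiting reported matrix and $\pi_k=F_{\tau_k}(M_k)$. By Lemma 5.1, $f_k(\rho,\rho')>0$ only if $\rho'$ sorts $(\tau_kI+N_k)^{-1}M_\rho\pi_k$.

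The space $T_{\pi_k}$ is a plane, and we orient these planes continuously in the policy. Since $N_k$ is skew-adjoint, $(\tau_kI+N_k)^{-1}$ is a positive multiple of a rotation. Its angle satisfies $|\phi_k|<90^\circ$, and $N_k$ has operator norm $\tau_k|\tan\phi_k|$.

We have $\pi_k\to\pi^*$. Pass to a subsequence on which $f_k\to f$, $M_k\to M$ and $\phi_k\to\phi$. Write $u_\rho=M_\rho\pi^*$. Then:

- $M\pi^*=0$. Indeed, (1) makes this vector constant, and its mean under $\pi^*$ is zero.
- $f(\rho,\rho')>0$ only if $\rho'$ sorts the rotation of $u_\rho$ by $\phi$.

*The geometry.* The vectors $u_{abc}=(\frac12,-\frac13,-\frac56)$ and $u_{cab}=(\frac16,-\frac23,\frac56)$ are orthogonal and of equal length in $T_{\pi^*}$. Place them at angles $0^\circ$ and $90^\circ$. Then $u_{bca}=-\frac45u_{abc}-\frac35u_{cab}$ lies at $216.9^\circ$, with all angles rounded to one decimal.

For $z=\cos\psi\,u_{abc}+\sin\psi\,u_{cab}$, the differences $z(a)-z(b)$, $z(b)-z(c)$ and $z(c)-z(a)$ are
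$$\tfrac56(\cos\psi+\sin\psi),\qquad\tfrac12(\cos\psi-3\sin\psi),\qquad\tfrac23(\sin\psi-2\cos\psi).$$
So the rankings $abc,acb,cab,cba,bca,bac$ sort consecutive sectors, with boundaries
$$-45^\circ,\ 18.4^\circ,\ 63.4^\circ,\ 135^\circ,\ 198.4^\circ,\ 243.4^\circ,\ 315^\circ.$$
Opposite sectors correspond to reversed rankings. This gives the following table.

| True ranking | Share | Angles $\phi\in[-90^\circ,90^\circ]$ that hit a boundary | Report at $90^\circ$ | Report at $-90^\circ$ |
|---|---|---|---|---|
| $abc$ | $4/12$ | $-45,\ 18.4,\ 63.4$ | $cab$ | $bac$ |
| $bca$ | $5/12$ | $-81.9,\ -18.4,\ 26.6$ | $bac$ | $cab$ |
| $cab$ | $3/12$ | $-71.6,\ -26.6,\ 45$ | $cba$ | $abc$ |

*The contradiction.* If $\phi=\pm90^\circ$, the table gives $12M\pi^*=\mp(3u_{abc}+u_{cab})\ne0$, which is impossible.

If $|\phi|<90^\circ$, then $N_k\to0$. So the bilinear form $M$ vanishes on pairs of vectors with coordinate sum zero. Together with $M\pi^*=0$, this gives $M=0$. The matrices $M_{abc},M_{bca},M_{cab}$ are linearly independent, and reversing a ranking negates its matrix. Each ranking is therefore reported as often as its reverse, so any three consecutive sectors carry exactly half of the reports.

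The nine angles in the table are distinct. Hence at most one group splits its reports, and it splits them between adjacent sectors. Choose three consecutive sectors that contain both, or any three consecutive sectors if no group splits. Each group lies wholly inside or wholly outside them. But no subset of $\{4,5,3\}$ sums to $6$. □

### A.2 Proofs for Section 6

**Lemma A.1 (Stability).** *There is $K=\epsilon^{-O(1)}$ such that the following holds for all $x,x'\in\mathcal R$ and $u,u'\in[-1,1]^{\mathcal A}$. With $d=\|x-x'\|+\|u-u'\|_\infty$,*
$$\|Q(x')-Q(x)\|_1\le K\|x'-x\|,$$
$$|g(x',u')-g(x,u)|\le K\big(|x'-x|+(1+|x|)\,d\big)\quad\text{in every coordinate.}\tag{12}$$
*In particular, $\|g(x',u')-g(x,u)\|\le3Kd$.*

*Proof.* Each of $t$, $\ell(x)$ and $\ell'(x)$ is coordinatewise 1-Lipschitz in $x$. Since $\|t\|\le2$ on $\mathcal R$, Cauchy–Schwarz gives $\mathbb E_\mu|t(x')^2-t(x)^2|\le4\|x'-x\|$. As $Z\ge\eta^2$, the scalars $L$ and $\kappa=2(1-L)/Z$ are $O(\eta^{-4})$-Lipschitz. So are $q$ and $Q$, as maps into $\ell_1$.

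Now $w=\ell'(x)+\kappa t$, with $\kappa\le2\eta^{-2}$ and $t\le1+|x|$. Hence $w\le O(\eta^{-2})(1+|x|)$ and
$$|w(x')-w(x)|\le O(\eta^{-4})\big(|x'-x|+(1+|x|)\,d\big).$$
The other factor in (4), $u-q\cdot u$, is bounded by $2$ and changes by $O(\eta^{-4}d)$ in each coordinate. This proves (12), and taking norms gives the last claim. □

**Common setup.** Below, $\zeta$ denotes a quantity bounded by $\epsilon^{-O(1)}n^{-1/2}$, whose value may change from line to line. By taking $C$ large, we can make each of its finitely many occurrences smaller than any fixed power of $\epsilon$.

Fix any strategy profile. Let $R_h$ be the random ballot of rater $h$, and put
$$X=\frac1n\sum_hR_h,\qquad x=\mathbb EX,\qquad X^{h,r}=X+\frac{r-R_h}n.$$
The vector $X^{h,r}\in\mathcal R$ is independent of the type and ballot of $h$. The quantities $w,v_\rho,D_\rho,\bar v$ are evaluated at $x$. By independence,
$$\mathbb E\|X-x\|\le n^{-1/2},\qquad\mathbb E\|X^{h,r}-x\|\le3n^{-1/2}.$$

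Let $\theta$ be a type of rater $h$, with ranking $\rho$. Lemma A.1 gives $\|u_\theta-M_\rho Q(x)\|_\infty\le\zeta$. The gradient of $J_\theta$ at $r$ is $G_\theta(r)/n$, where
$$G_\theta(r)=\mathbb E\,g(X^{h,r},u_\theta).$$
By Lemmas A.1 and 6.5, for every $r\in\mathcal R$,
$$\|G_\theta(r)-wv_\rho\|\le\zeta,\qquad\|G_\theta(r)\|=\Omega(\epsilon^6),\qquad\Big|\frac1{\|G_\theta(r)\|}-\frac1{D_\rho}\Big|\le\zeta.\tag{13}$$

*Proof of Theorem 6.4, part 2.* Suppose the profile is an equilibrium. Every ballot $r$ in the support of type $\theta$ maximizes $J_\theta$, so (13) gives $r=G_\theta(r)/\|G_\theta(r)\|$.

Fix an alternative $a$. Let $U$ be the largest value of $|r(a)|$ over the supports of all types. It is finite, being at most $\mu(a)^{-1/2}$. We have $|x(a)|\le U$. For every supported ballot $r$, independence gives
$$\mathbb E|X^{h,r}(a)-x(a)|\le3Un^{-1/2}.$$
By (12), $|G_\theta(r)(a)-w(a)v_\rho(a)|\le\zeta(1+U)$. Using (13) and $w(a)\le\epsilon^{-O(1)}(1+U)$, we obtain
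$$\Big|r(a)-\frac{w(a)v_\rho(a)}{D_\rho}\Big|\le\zeta(1+U).\tag{14}$$

We now eliminate $U$. Maximizing over supported ballots in (14) gives $U\le\epsilon^{-O(1)}w(a)+\zeta(1+U)$. Since $\zeta\le1/2$,
$$1+U\le\epsilon^{-O(1)}(1+w(a)).$$
If $w(a)\le1$, this implies $|x(a)|\le\epsilon^{-O(1)}$, and hence $w(a)\ge\ell'(x(a))\ge\epsilon^{O(1)}$. So in all cases $1+U\le\epsilon^{-O(1)}w(a)$, and the right side of (14) is at most $\zeta w(a)$.

Averaging (14) over raters, types and ballots gives $|x(a)-w(a)\bar v(a)|\le\zeta w(a)$. The bound on $\zeta$ does not depend on $a$, so $x$ is balanced and Lemma 6.7 applies to $Q(x)$.

Finally, $\mathbb E\|Q(X)-Q(x)\|_1\le Kn^{-1/2}\le\epsilon^2$. The continuity estimate after Definition 4.2 and Jensen's inequality give (3) for $\Pi=Q(X)$. □

*Proof of Theorem 6.4, part 3.* A pure profile $(r_\theta)$ is a point in a finite product of copies of $\mathcal R$. Map it to the profile with coordinates
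$$G_\theta(r_\theta)/\|G_\theta(r_\theta)\|,$$
where $G_\theta$ is computed from the given profile. By (13), this map is well defined and continuous. Brouwer's theorem gives a fixed point.

At this point write $G=G_\theta(r_\theta)$. Since $r_\theta=G/\|G\|$, every $r\in\mathcal R$ satisfies
$$\langle G,r-r_\theta\rangle\le-\tfrac12\|G\|\,\|r-r_\theta\|^2.$$
By Lemma A.1, the gradient of $J_\theta$ is $3K/n^2$-Lipschitz on $\mathcal R$. As $J_\theta(r_\theta)=0$,
$$J_\theta(r)\le\frac1n\langle G,r-r_\theta\rangle+\frac{3K}{2n^2}\|r-r_\theta\|^2\le-\frac1{2n}\Big(\|G\|-\frac{3K}n\Big)\|r-r_\theta\|^2.$$
We have $\|G\|=\Omega(\epsilon^6)$ and $n\ge\epsilon^{-C}$, so the right side is negative for $r\ne r_\theta$. The fixed point is a strict equilibrium. □
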